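# A SHORT CONVERGENCE PROOF FOR DAI'S FAMILY OF HYBRID CONJUGATE GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai proved in 2003 that a three-parameter family of hybrid conjugate gradient methods with the Wolfe line search has a subsequence of gradients tending to zero. The theorem assumes a bounded level set, a Lipschitz gradient, an inequality linking one parameter to the line search, and any one of three side conditions. We give a short, self-contained proof under the same hypotheses. The general convergence theorems used in the original proof are replaced by a one-step inequality for a potential function. We also show, by a smooth example in the plane, that the theorem becomes false if the side conditions are deleted. This answers a question of Dai.

## 1. Introduction

Let $f:R^n\to R$ be continuously differentiable. A conjugate gradient method for the problem

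$$\min\ f(x),\quad x\in R^n, \tag{1.1}$$

generates iterates by

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2), \tag{1.3}$$

where $g_k=\nabla f(x_k)$. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and use the Euclidean norm. The steplengths $\alpha_k>0$ are required to satisfy the Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k, \tag{1.4}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{1.5}$$

with $0<\delta<\sigma<1$. Since the method stops at a stationary point, we suppose throughout that no $g_k$ vanishes.

Dai and Yuan showed that their choice of $\beta_k$ [4], and its hybrid with the Hestenes–Stiefel choice [5], converge under (1.4)–(1.5) and the usual assumptions on $f$. Dai [2] embedded the hybrid in a three-parameter family and established a convergence theorem for it [2, Theorem 4.3]. That proof verifies a condition called Property (#), and shows by three separate arguments that nonconvergence would force $\|d_k\|\to\infty$. One of the three relies on [3, Corollary 2.4]. The conclusion then comes from a general theorem on Property (#), quoted from [1].

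Theorems of this last kind go back to Gilbert and Nocedal [7]. Their argument shows that the changes in $d_k/\|d_k\|$ are square summable, and then counts the long steps in blocks of consecutive iterations. Hager and Zhang [8], analyzing a different method, replaced the counting by a bound on $\beta_k$ that is linear in $\|s_{k-1}\|$ and by the arithmetic–geometric mean inequality. Their argument is the closest to ours that we know. It still uses square summability, estimates over blocks, and the expansion of a recurrence into a sum of products. Both arguments use sufficient descent.

In this paper we prove Dai's theorem in full without these devices. If the gradients stay away from zero, then for a suitable constant $M$ the quantity

$$\log\frac{\|d_k\|}{-g_k^Td_k}-M\,\frac{d_k^Tx_k}{\|d_k\|}$$

tends to $+\infty$ and yet eventually decreases at every step. Each estimate involves only two consecutive iterations, and no outside result is needed.

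We recall the family in §2. The proof consists of an induction (§3) and the potential argument (§4). Section 5, on which the proof does not depend, shows that the side conditions cannot be deleted. The last section contains some remarks.

## 2. The family of hybrid conjugate gradient methods

The family of [2] is given by

$$\beta_k=\frac{\max\{0,\min\{g_k^Ty_{k-1},\,\tau_k\|g_k\|^2\}\}}{(\tau_k+\omega_k)g_k^Td_{k-1}+\mu_k\|g_{k-1}\|^2+(1-\mu_k)(-d_{k-1}^Tg_{k-1})}, \tag{2.1}$$

where, here and below, $\mu_k\in[0,1]$, $\omega_k\in[0,1-\mu_k]$ and $\tau_k\in[1,+\infty)$. As in [2], it is studied under the condition

$$\tau_kl_k\le\frac14\quad(k\ge2),\qquad\text{where } l_k=\frac{g_k^Td_{k-1}}{g_{k-1}^Td_{k-1}}. \tag{2.2}$$

Put

$$\psi_k=-g_k^Td_k,\qquad p_k=g_k^Td_{k-1}=-l_k\psi_{k-1},\qquad \theta_k=\max\Big\{0,\min\Big\{\frac{g_k^Ty_{k-1}}{\|g_k\|^2},\tau_k\Big\}\Big\},$$

and let

$$b_k=\omega_kp_k+\mu_k\|g_{k-1}\|^2+(1-\mu_k)\psi_{k-1}, \tag{2.3}$$

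which is the quantity used in [2, (2.7)] to derive the family. Then (2.1) becomes

$$\beta_k=\frac{\theta_k\|g_k\|^2}{b_k+\tau_kp_k}, \tag{2.4}$$

and the inner product of (1.3) with $g_k$ gives

$$\|g_k\|^2=\psi_k+\beta_kp_k. \tag{2.5}$$

## 3. Descent property of the family

The bound (3.1) below is [2, Theorem 3.1]. We prove it in a way that also yields the two estimates needed in §4.

**Theorem 3.1.** *Under condition* (2.2), *the method* (1.2), (1.3), (2.1) *is well defined, and for all $k\ge1$,*

$$0<\psi_k\le2\|g_k\|^2. \tag{3.1}$$

*Moreover, for all $k\ge2$,*

$$b_k\ge\max\{\tfrac12\psi_{k-1},\ \omega_kp_k,\ \mu_k\|g_{k-1}\|^2\}, \tag{3.2}$$

$$0\le\beta_k\le2\theta_k\psi_k/b_k. \tag{3.3}$$

*Proof.* We have $\psi_1=\|g_1\|^2$. Let $k\ge2$ and suppose that (3.1) holds for $k-1$. Condition (2.2) says that $\tau_kp_k\ge-\frac14\psi_{k-1}$, so also $p_k\ge-\frac14\psi_{k-1}$. As $0\le\omega_k\le1-\mu_k$, we get

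$$b_k\ge\mu_k\|g_{k-1}\|^2+\tfrac34(1-\mu_k)\psi_{k-1}\ge\tfrac12\psi_{k-1}.$$

This proves the first and third bounds in (3.2). The second is clear from (2.3). It follows that $\tau_kp_k\ge-\frac12b_k$, and therefore

$$b_k+tp_k\ge\Big(1-\frac{t}{2\tau_k}\Big)b_k\quad\text{for all }t\ge0. \tag{3.4}$$

In particular, the denominator in (2.4) is positive, so $\beta_k$ is well defined and nonnegative. By (2.4) and (2.5),

$$\frac{\psi_k}{\|g_k\|^2}=\frac{b_k+(\tau_k-\theta_k)p_k}{b_k+\tau_kp_k}.$$

Since $0\le\theta_k\le\tau_k$, the numerator on the right is at least $\frac12b_k$ by (3.4). Hence $\psi_k>0$ and

$$\beta_k=\frac{\theta_k\psi_k}{b_k+(\tau_k-\theta_k)p_k}\le\frac{2\theta_k\psi_k}{b_k}.$$

Finally, $\psi_k\le2\|g_k\|^2$ is equivalent to $b_k+(\tau_k+\theta_k)p_k\ge0$, which also follows from (3.4). □

## 4. Global convergence

The assumptions on the objective function are those of [2].

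**Assumption 4.1.** *The set $\mathcal L=\{x: f(x)\le f(x_1)\}$ is bounded, and $\nabla f$ is Lipschitz continuous, with constant $L>0$, on a neighborhood of $\mathcal L$.*

**Theorem 4.2** (Dai [2, Theorem 4.3]). *Let Assumption 4.1 hold, and let the method* (1.2), (1.3), (2.1) *satisfy the Wolfe conditions* (1.4)–(1.5) *and condition* (2.2). *Suppose that* (i) *$l_k$ is bounded, or* (ii) *$\omega_k$ is bounded away from zero, or* (iii) *$\mu_k$ is bounded away from zero. Then*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{4.1}$$

*Proof.* Suppose instead that $\|g_k\|\ge\gamma>0$ for all $k$, and set

$$q_k=\frac{\|d_k\|}{\psi_k},\qquad u_k=\frac{d_k}{\|d_k\|},\qquad M=\frac{8L}{\gamma}.$$

By (3.1) and (1.4), the values $f(x_k)$ decrease and the iterates stay in the compact set $\mathcal L$. Thus $f(x_k)$ converges, and $x_k$, $s_k$, $g_k$ are bounded.

*Step 1: a recurrence for $q_k$.* By (1.5), we have $(1-\sigma)\psi_k\le y_k^Td_k\le L\alpha_k\|d_k\|^2$. So (1.4) gives

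$$f(x_k)-f(x_{k+1})\ge\delta\alpha_k\psi_k\ge\frac{\delta(1-\sigma)}{Lq_k^2},$$

and hence $q_k\to\infty$. Next, $\theta_k\le\|y_{k-1}\|/\|g_k\|\le L\|s_{k-1}\|/\gamma$, so (3.3) gives

$$0\le\frac{\beta_kb_k}{\psi_k}\le\frac M4\|s_{k-1}\|. \tag{4.2}$$

The component of $d_k$ along $g_k$ has length $\psi_k/\|g_k\|$. By (1.3), its component orthogonal to $g_k$ equals that of $\beta_kd_{k-1}$. Therefore $q_k\le1/\gamma+\beta_k\|d_{k-1}\|/\psi_k$. For large $k$ we have $1/\gamma\le q_k/2$, and then (4.2) and (3.2) yield

$$q_k\le M\|s_{k-1}\|\,\frac{\|d_{k-1}\|}{2b_k}\le M\|s_{k-1}\|\,q_{k-1}. \tag{4.3}$$

*Step 2: $\|d_k\|\to\infty$.* In case (iii), $b_k\ge\mu_k\gamma^2$ is bounded away from zero. The claim then follows from $q_k\to\infty$ and the first inequality in (4.3).

In cases (i) and (ii), (3.2) gives $p_k/b_k\le2|l_k|$ and $p_k/b_k\le1/\omega_k$, respectively. By (2.5) and (4.2),

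$$\frac{\gamma^2}{\psi_k}\le1+\frac{\beta_kb_k}{\psi_k}\cdot\frac{p_k}{b_k}$$

is then bounded above. Thus $\psi_k$ is bounded away from zero, and $\|d_k\|=\psi_kq_k\to\infty$.

*Step 3: the potential.* Since $\beta_k\ge0$, (1.3) can be written as

$$\|d_k\|(u_k-u_{k-1})=-g_k+\big(\|d_k+g_k\|-\|d_k\|\big)u_{k-1}.$$

Hence $\|u_k-u_{k-1}\|\le2\|g_k\|/\|d_k\|\to0$. Now define

$$\Phi_k=\log q_k-Mu_k^Tx_k.$$

As $x_k$ is bounded and $q_k\to\infty$, we have $\Phi_k\to+\infty$. On the other hand, using $u_k^Ts_k=\|s_k\|$, (4.3) and $\log t-t\le-1$, we obtain for large $k$

$$\begin{aligned}\Phi_{k+1}-\Phi_k&\le\log(M\|s_k\|)-M\|s_k\|-M(u_{k+1}-u_k)^Tx_{k+1}\\&\le-1+o(1).\end{aligned} \tag{4.4}$$

So $\Phi_k$ is eventually decreasing, a contradiction. □

## 5. A counterexample without the side conditions

The member $\mu_k=\omega_k=0$, $\tau_k=1$ of the family converges without any of (i)–(iii) [5]. Dai [2, §6] asked whether the theorem extends to every member. It does not.

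Our example follows the tradition of Powell [10], in which the iterates are prescribed and a function is fitted to them. Two recent constructions are related. Diao [6] uses an unbounded zigzag path with unit gradients for the BFGS and Hestenes–Stiefel methods. Lucambio Pérez and Prudente [9] give biobjective problems with compact level sets on which the vector Fletcher–Reeves and Dai–Yuan methods fail under Wolfe steps.

**Theorem 5.1.** *Let $1<\tau<2$, and take $\mu_k=\omega_k=0$ and $\tau_k=\tau$ in* (2.1). *There are a function $f\in C^\infty(R^2)$ and a point $x_1$ satisfying Assumption 4.1, and steplengths satisfying* (2.2) *and* (1.4)–(1.5) *for all $0<\delta<\sigma<1$, such that $\|g_k\|=1$ for every $k\ge2$.*

*Proof. The polygon.* Choose an integer $m>8$ so large that $\phi=2\pi/m$ satisfies

$$\tau\cos2\phi>1,\qquad1+\cos2\phi\ge\tau. \tag{5.1}$$

On each side of a regular $m$-gon, erect an outward isosceles triangle with base angles $\phi$. Scale the figure so that the legs have length one. The legs form a closed polygon with $2m$ distinct vertices $z_k$, which we number counterclockwise and periodically. It turns alternately left by $2\phi$ and right by $\phi$.

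Let $e_k=z_{k+1}-z_k$, and let $\phi_k\in\{\phi,2\phi\}$ be the angle between $e_k$ and $e_{k+1}$. Let $\nu_k$ be the unit normal to $e_k$ with $\nu_k^Te_{k-1}>0$. Because the turns alternate, consecutive frames $(e_k,\nu_k)$ have opposite orientations. Thus

$$e_k=\cos\phi_k\,e_{k+1}+\sin\phi_k\,\nu_{k+1},\qquad\nu_k=\sin\phi_k\,e_{k+1}-\cos\phi_k\,\nu_{k+1}. \tag{5.2}$$

Consecutive normals are linearly independent, so the equations $\nu_{k-1}^Tw_k=\nu_k^Tw_k=1$ define a periodic sequence $w_k$. Put $W=\max_k\|w_k\|$.

*The function.* Take $\rho\in(0,\frac12)$ such that the closed discs of radius $\rho$ about the $2m$ vertices are disjoint. Take $T>0$ such that $x_1=z_2-Te_2$ lies outside them. For $\epsilon>0$, define

$$a_2=1/\epsilon,\qquad a_{k+1}=\tau(a_k\cos\phi_k-\sin\phi_k). \tag{5.3}$$

Fix $\lambda\in(1,\tau\cos2\phi)$. For all small $\epsilon$, induction gives $a_{k+1}\ge\lambda a_k>0$ for $k\ge2$. We may therefore fix $\epsilon$ so small that, in addition,

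$$W\sum_{k\ge2}\frac2{a_k}<\rho. \tag{5.4}$$

Using a partition of unity, choose $f\in C^\infty(R^2)$ equal to $\nu_k^T(x-z_k)$ on the disc about each $z_k$, to $-\epsilon e_2^T(x-z_2)$ near $x_1$, and to $\|x\|^2$ outside a compact set. Then Assumption 4.1 holds.

*The iterates.* For $k\ge2$ we construct points

$$x_k=z_k-h_kw_k,\qquad0\le h_k\le\sum_{2\le j<k}\frac2{a_j},$$

starting from $h_2=0$. Given $h_k$, consider for $0\le t\le2/a_k$ the vector

$$s(t)=z_{k+1}-(h_k+t)w_{k+1}-x_k=e_k+h_kw_k-(h_k+t)w_{k+1}.$$

It satisfies $\nu_k^Ts(t)=-t$, and (5.4) gives $0<e_k^Ts(t)<2$. By the intermediate value theorem, $e_k^Ts(t_k)=a_kt_k$ for some $t_k\in(0,2/a_k)$. Setting $h_{k+1}=h_k+t_k$, we obtain

$$s_k=t_k(a_ke_k-\nu_k)\quad(k\ge2). \tag{5.5}$$

By (5.4), each $x_k$ with $k\ge2$ lies inside the disc about $z_k$, so $g_k=\nu_k$ and $f(x_k)=-h_k$. Also $g_1=-\epsilon e_2$, $s_1=Te_2$ and $f(x_1)=\epsilon T$. Consequently,

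$$f(x_{k+1})-f(x_k)=g_k^Ts_k<0\quad(k\ge1). \tag{5.6}$$

*The directions.* The step $s_1$ is a positive multiple of $d_1=\epsilon e_2$. We have $p_2=0$, $\theta_2=1$ and $\beta_2=\epsilon^{-2}$. Hence

$$d_k=\psi_k(a_ke_k-\nu_k),\qquad\psi_k>0, \tag{5.7}$$

holds for $k=2$. If it holds for $k$, then (5.2) and (5.3) give

$$d_k=\frac{\psi_ka_{k+1}}{\tau}\,e_{k+1}+p_{k+1}\nu_{k+1},\qquad p_{k+1}=\psi_k(a_k\sin\phi_k+\cos\phi_k)>0.$$

By (5.1) and (5.2), $g_{k+1}^Ty_k=1+\cos\phi_k\ge\tau$. Therefore $\beta_{k+1}=\tau/(\psi_k+\tau p_{k+1})$, and

$$d_{k+1}=\frac{\psi_k}{\psi_k+\tau p_{k+1}}\,(a_{k+1}e_{k+1}-\nu_{k+1}).$$

This proves (5.7) for all $k\ge2$. Comparing with (5.5), we see that the method generates our points with the steplengths $\alpha_1=T/\epsilon$ and $\alpha_k=t_k/\psi_k$ for $k\ge2$. Condition (1.4) follows from (5.6). Conditions (1.5) and (2.2) hold because $p_k\ge0$ for all $k\ge2$. □

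## 6. Discussions

Several ingredients of our proof of Theorem 4.2 are known. Comparing $\beta_k$ with $\psi_k/\psi_{k-1}$, and proving $\|d_k\|\to\infty$ as an intermediate step, come from [2]. The first lines of Step 1 are Zoutendijk's argument [11]. A recurrence for $q_k^2$ appears in [4], and a bound on $\beta_k$ linear in the step is used in [8]. The estimate for $\|u_k-u_{k-1}\|$ is due to Gilbert and Nocedal [7], as is the insight that a slowly turning path in a bounded set cannot take many long steps.

The simplification has two sources. First, keeping $b_k$ in (3.3) lets the three lower bounds in (3.2) handle the three side conditions directly. No subsequences or cases on the size of $\tau_k$ are needed, and neither is the result from [3]. Second, $\|s_k\|$ equals the increment of the bounded sequence $u_k^Tx_k$ up to $o(1)$. This gives (4.4), which takes the place of the theorem on Property (#).

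The side conditions enter only in Step 2. In the example of §5 all three fail, since $\mu_k=\omega_k=0$ and $l_k\to-\infty$. That example concerns steps permitted by the Wolfe conditions, and we do not claim that a particular line search routine would select them. Under the strong Wolfe conditions $|l_k|\le\sigma$, so case (i) of Theorem 4.2 excludes it.

## References

[1] Y. H. Dai, *Convergence properties of nonlinear conjugate gradient methods (II)*, Research report AMSS-1999-082, Chinese Academy of Sciences, 1999 (as quoted in [2, Lemma 4.2]).

[2] Y. H. Dai, *A family of hybrid conjugate gradient methods for unconstrained optimization*, Math. Comp. 72 (2003), 1317–1328.

[3] Y. H. Dai, J. Y. Han, G. H. Liu, D. F. Sun, H. X. Yin, and Y. Yuan, *Convergence properties of nonlinear conjugate gradient methods*, SIAM J. Optim. 10 (1999), 345–358.

[4] Y. H. Dai and Y. Yuan, *A nonlinear conjugate gradient method with a strong global convergence property*, SIAM J. Optim. 10 (1999), 177–182.

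[5] Y. H. Dai and Y. Yuan, *An efficient hybrid conjugate gradient method for unconstrained optimization*, Ann. Oper. Res. 103 (2001), 33–47.

[6] R. Diao, *Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants*, arXiv:2609.09686, 2026.

[7] J. C. Gilbert and J. Nocedal, *Global convergence properties of conjugate gradient methods for optimization*, SIAM J. Optim. 2 (1992), 21–42.

[8] W. W. Hager and H. Zhang, *A new conjugate gradient method with guaranteed descent and an efficient line search*, SIAM J. Optim. 16 (2005), 170–192.

[9] L. R. Lucambio Pérez and L. F. Prudente, *On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization*, arXiv:2611.37617, 2026.

[10] M. J. D. Powell, *Nonconvex minimization calculations and the conjugate gradient method*, in: Lecture Notes in Mathematics 1066, Springer, Berlin, 1984, 122–141.

[11] G. Zoutendijk, *Nonlinear programming, computational methods*, in: Integer and Nonlinear Programming (J. Abadie, ed.), North-Holland, Amsterdam, 1970, 37–86.
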